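# The Regret Exponent of LSPE(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case cumulative squared prediction error of regularized LSPE(λ) and LSTD(λ) along a single trajectory, with no mixing assumption. For $M$ features that span the value function and discount factor $\alpha$, it is of order $M^{1+\nu}$, where $\nu=\frac2\pi\arcsin\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda}$.

## 1. Introduction

LSPE(λ) estimates a value function by refitting a linear model, at every step, to all the transitions seen so far. Its asymptotic behavior is well understood [5, 15, 21]. Chandak, Borkar and Dolhare [8] proved a concentration bound for it from some time on, with constants that depend on the mixing time of the chain and the conditioning of the features. They noted that this yields a regret bound of sorts, which need not be the best one.

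This article asks for the best one. We charge the algorithm, from time zero, the squared error of its estimate at each state that it visits. We bound the total without assuming mixing, stationarity or persistent excitation, and we show that the bound is attained up to logarithmic factors. The answer exceeds the order $M\log n$ of online linear regression by a factor $M^\nu$, where $\nu\in[0,1)$ varies continuously with $\alpha$ and $\lambda$ and vanishes only at $\lambda=1$. The same factor multiplies the approximation error, although the corresponding factor for the limit of the algorithm does not depend on $M$ [19].

Finite sample bounds for least squares temporal difference methods include [2, 10, 13, 18]. They control the error at a given time, in the stationary norm, on past states, or in a prescribed direction. The next feature vector, however, may depend on all the past noise. The standard remedy combines a self-normalized inequality with the elliptical potential lemma [1] and leads to the order $(M\log n)^2$; see [9] for instrumental variable regression. The order $M\log n$ is known for linear regression [3, 12, 20], and for a method of Forster and Warmuth [11] that is close to the case $\lambda=1$. Worst-case bounds for first order temporal difference methods appear in [16]. For $\lambda<1$ we show that the true exponent lies strictly between one and two. To our knowledge, neither side of this statement was known.

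The upper bound embeds the algorithm in an analytic family and applies the three lines theorem, in the manner of Stein [17]. One boundary line is handled by the potential argument of Lai and Wei [12], and the other by the standard remedy above. The lower bound uses a classical Cauchy–Toeplitz matrix [6], and its mechanism is that of Babenko's conditional bases [4]. We also use the facts that LSPE(λ) tracks LSTD(λ) [21] and that the empirical Bellman operator of a trajectory is a contraction [13]. Studying a recursive scheme through a positive real transfer function goes back at least to Ljung [14].

Section 2 describes the algorithm and states the results. Section 3 proves them from five lemmas, which are collected in Subsection 3.3. Section 4 deduces convergence of the iterates, and Section 5 lists open questions. Appendix A recalls some standard facts and Appendix B proves the lemmas.

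## 2. Background and Main Result

Let $\{\mathcal F_n\}$ be a filtration. At time $n\ge0$ we observe an $\mathcal F_n$-measurable feature vector $\varphi_n\in\mathbb R^M$ with Euclidean norm $\|\varphi_n\|\le1$. We then incur an $\mathcal F_{n+1}$-measurable cost $k_n$. The costs are uniformly bounded. For $0<\alpha<1$, let
$$V_n=\mathbb E\Big[\sum_{j\ge0}\alpha^jk_{n+j}\,\Big|\,\mathcal F_n\Big],\qquad \xi_n=k_n+\alpha V_{n+1}-V_n .$$
Then $\mathbb E[\xi_n|\mathcal F_n]=0$. Let $\sigma$ be a constant with $|\xi_n|\le\sigma$ for all $n$.

The main example is a Markov chain $\{X_n\}$ with $\varphi_n=\varphi(X_n)$ and $k_n=k(X_n,X_{n+1})$. There $V_n=V(X_n)$, where $V$ is the value function. Changing policies and partial observations are also covered, and so is every deterministic sequence, with $\sigma=0$.

Fix $\lambda\in[0,1]$ and put $\gamma=\alpha\lambda$. Let $z_{-1}=0$, $z_n=\gamma z_{n-1}+\varphi_n$, and
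$$B_n=\varrho I+\sum_{m=0}^n\varphi_m\varphi_m^\top,\qquad A_n=\varrho I+\sum_{m=0}^nz_m(\varphi_m-\alpha\varphi_{m+1})^\top,\qquad b_n=\sum_{m=0}^nz_mk_m .$$
Starting from $r_0=0$, LSPE(λ) is the iteration
$$r_{n+1}=r_n+a(n)B_n^{-1}(b_n-A_nr_n), \tag{2.1}$$
and LSTD(λ) [7] is $r_{n+1}=A_n^{-1}b_n$. We assume that, for some $a_0>0$,
$$a_0\le a(n)\le1,\qquad \varrho\ge\frac4{a_0(1-\alpha)^2}. \tag{2.2}$$
For LSTD(λ), take $a_0=1$. Apart from sign and normalization, (2.1) differs from the iteration in [8] in two ways: $A_n$ is regularized like $B_n$, and the stepsizes do not vanish. Observation 3 below explains why both changes are needed.

The regret of the algorithm and the penalized loss of a fixed weight vector $r$ are
$$R_n=\sum_{m=0}^n(\varphi_m^\top r_m-V_m)^2,\qquad \mathcal L_n(r)=\varrho\|r\|^2+\sum_{m=0}^n(\varphi_m^\top r-V_m)^2 .$$
Define
$$\theta=\arcsin\frac{\alpha-\gamma}{1-\alpha\gamma},\qquad \nu=\frac{2\theta}\pi,\qquad N=N_n=3+M\log\Big(1+\frac{n+1}M\Big).$$
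Note that $0\le\theta\le\arcsin\alpha$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and $a_0$ and may change from line to line. We write $\|y\|_G^2=y^*Gy$ for a positive definite matrix $G$.

Both theorems hold for LSPE(λ) and for LSTD(λ), under (2.2).

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, for all $n\ge0$ and all $r\in\mathbb R^M$,*
$$R_n\le C\,(N\log^2N)^{\nu}\Big(\mathcal L_n(r)+\sigma^2\big(N+\log\tfrac1\delta\big)\Big).$$
*Also, $\mathbb ER_n\le C(N\log^2N)^\nu\big(\mathbb E\mathcal L_n(r)+\sigma^2N\big)$ for every $r$.*

**Theorem 2.** *Let $M\ge2$.*

*(a) For every $\sigma>0$ and $n\ge(M\varrho)^C$, there is a finite irreducible aperiodic Markov chain, with features, costs and an initial state, such that $V\equiv0$, $|\xi_m|\le\sigma$ for all $m$, and*
$$\mathbb ER_n\ge c\,\sigma^2M^{1+\nu}\,\frac{\log n}{\log M}.$$

*(b) There is a deterministic cycle on $n+1\le(M\varrho)^C$ states, with features and costs, such that $\mathcal L_n(0)>0$ and*
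$$R_n\ge(cM^\nu-1)\,\mathcal L_n(0).$$

We record some observations.

1. If $V_n=\varphi_n^\top r^*$ for all $n$, then $\mathcal L_n(r^*)=\varrho\|r^*\|^2$. The worst-case regret is therefore $M^{1+\nu}$ up to logarithmic factors. The exponent $1+\nu$ equals $4/3$ for $(\alpha,\lambda)=(1/2,0)$. It is about $1.91$ for $(0.99,0)$ and about $1.63$ for $(0.99,0.9)$.

2. We have $\frac2\pi\alpha(1-\lambda)\le\nu\le\frac{1-\lambda}{1-\alpha}$. Hence $1-\lambda\le(1-\alpha)/\log N$ gives $(N\log^2N)^\nu\le e^3$, which restores the order of linear regression. Conversely, the factor in Theorem 2(b) is unbounded if $(1-\lambda)\log M\to\infty$.

3. Suppose that $\varrho I$ is dropped from $A_n$. Take $M=1$, $\varphi_0=n^{-1/2}$, $k_0=1$, $\varphi_n=1$, and let all other features and costs vanish. Then (2.1) produces $r_n$ of order $\sqrt n$, so $R_n$ is of order $n$ although $\mathcal L_n(0)=1$. Likewise, with decreasing stepsizes, a feature that first appears at time $n$ takes at least order $1/a(n)$ steps to learn.

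4. Theorem 2 does not conflict with the asymptotic theory, since its chains depend on $M$ and $n$ and have not mixed by time $n$. The chain in part (a) records the past noise in its state and has exponentially many states.

## 3. Proof of the Main Result

The two proofs come first. The lemmas that they use are stated afterwards, in the notation introduced along the way.

### 3.1. Proof of Theorem 1

*An analytic family.* Put
$$\varsigma=\sqrt{(1-\alpha^2)(1-\gamma^2)},\qquad \omega=\frac{\alpha+\gamma-i\varsigma}{1+\alpha\gamma},\qquad h^2=\frac{1+\alpha\gamma}{4\cos\theta},\qquad \varrho'=\frac{\varrho}{2\cos\theta}.$$
Then $|\omega|=1$ and $|\operatorname{Im}\omega|\ge c$. For $m\ge0$, $n\ge-1$ and complex $w$, define
$$u_m=h(z_m-\omega z_{m-1}),\qquad P_n=\varrho'I+\sum_{m=0}^nu_mu_m^*,\qquad H_n(w)=e^wP_n+e^{-w}\overline{P_n}.$$
The matrix $H_n:=H_n(i\theta)$ is real. By Lemma 3, it differs from $A_n$ by a single term of rank at most one.

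For real $t$, the matrix $H_n(t)$ is positive definite and increases with $n$. The Hermitian part of $H_n(t+i\psi)$ is $\cos\psi\,H_n(t)$. So, by (A.1),
$$\|H_n(t+i\psi)^{-1}y\|_{H_n(t)}\le\frac{\|y\|_{H_n(t)^{-1}}}{\cos\psi},\qquad |\psi|<\frac\pi2. \tag{3.1}$$

*Reduction to $H_n$.* Fix $r$ and let $\Delta_m=V_m-\varphi_m^\top r$. The temporal differences of $r$ are
$$d_m:=k_m+(\alpha\varphi_{m+1}-\varphi_m)^\top r=\varepsilon_m+\xi_m,\qquad \varepsilon_m:=\Delta_m-\alpha\Delta_{m+1},$$
and $\sum_{m<n}\varepsilon_m^2\le4\mathcal L_n(r)$. Define
$$S_n=b_n-A_nr=-\varrho r+\sum_{m=0}^nz_md_m,\qquad x_n=H_n^{-1}S_n,\qquad e_n=r_n-r-x_{n-1},$$
$$E_n=\sum_{m=0}^n|u_m^*x_{m-1}|^2,\qquad Y_n=\sum_{m=0}^n\|e_m\|_{B_m}^2 .$$
We have $\|z_m\|_{B_m^{-1}}\le1$ by (2.2), and $\sum_{m\le n}\|z_m\|^2_{B_m^{-1}}\le CN$ by Lemmas 3(b), 3(c) and 5(a). Lemma 4(b) then bounds $Y_n$ by $C(E_n+\mathcal L_n(r)+\sigma^2N)$. Moreover,
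$$\varphi_m^\top r_m-V_m=\varphi_m^\top e_m+\varphi_m^\top x_{m-1}-\Delta_m .$$
Here $|\varphi_m^\top e_m|\le\|e_m\|_{B_m}$, and $|\varphi_m^\top x_{m-1}|\le C|u_m^*x_{m-1}|$ by Lemma 3(b). Therefore
$$R_n+Y_n\le C\big(E_n+\mathcal L_n(r)+\sigma^2N\big). \tag{3.2}$$

*Interpolation.* Fix $n$. Given $s_{-1}\in\mathbb R^M$ and real numbers $\eta_0,\dots,\eta_{n-1}$, let $s_m=s_{m-1}+z_m\eta_m$ and
$$f(w)=\big(u_m^*H_{m-1}(w)^{-1}s_{m-1}\big)_{m=0}^n,\qquad Q(t)=\|f(t)\|^2+\max_{-1\le m<n}\|s_m\|^2_{H_m(t)^{-1}} .$$
The function $f$ is holomorphic on $|\operatorname{Im}w|<\pi/2$. On the real line, $\|f(t)\|^2\le Q(t)$. Elsewhere, Cauchy–Schwarz, (3.1) and Lemma 5(a) give
$$\|f(t+i\psi)\|^2\le\frac{2Ne^{|t|}}{\cos^2\psi}\,Q(t). \tag{3.3}$$
Thus a factor $N$ is lost near the edge of the strip, and none on the real line.

Choose $\psi=\frac\pi2-\frac{\pi/2-\theta}{2\log N}$. Then $\theta<\psi$, $\theta/\psi\le\nu+1/\log N$ and $\cos\psi\ge c/\log N$. Hence
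$$(2N/\cos^2\psi)^{\theta/\psi}\le C(N\log^2N)^\nu .$$
Suppose that $\|Q(t)\|_{L^q}\le Ke^{2|t|}$ for all real $t$, where $q\ge1$. Apply (A.3) to $e^{-w^2}f(w)$ on the strip $0\le\operatorname{Im}w\le\psi$. The factor $e^{-w^2}$ absorbs the exponential growth in $t$, and we obtain
$$\big\|\,\|f(i\theta)\|^2\big\|_{L^q}\le CK(N\log^2N)^\nu . \tag{3.4}$$

Let $f_1$ correspond to $s_{-1}=-\varrho r$ and $\eta_m=\varepsilon_m$. Let $f_2$ correspond to $s_{-1}=0$ and $\eta_m=\xi_m$. By linearity,
$$E_n\le2\|f_1(i\theta)\|^2+2\|f_2(i\theta)\|^2 .$$
For $f_1$, use (3.4) on each sample path separately, together with Lemma 5(b). For $f_2$, use it with Lemma 5(c). This gives
$$\|f_1(i\theta)\|^2\le C(N\log^2N)^\nu\mathcal L_n(r),\qquad \big\|\,\|f_2(i\theta)\|^2\big\|_{L^q}\le C(N\log^2N)^\nu\sigma^2(N+q). \tag{3.5}$$

With $q=1$, (3.2) and (3.5) prove the bound in expectation. Now take $q=1+\log((n+2)^2/\delta)$, which is at most $2N+\log(1/\delta)$. By Markov's inequality, $\|f_2(i\theta)\|^2$ exceeds $e$ times its $L^q$ norm with probability at most $\delta/(n+2)^2$. Since $f_2$ does not depend on $r$, a union bound over $n$ completes the proof. ∎

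### 3.2. Proof of Theorem 2

Take $r=0$ in the notation above, so that $x_m=H_m^{-1}b_m$ and $r_m=x_{m-1}+e_m$.

Let $L=\lfloor(M+2)/4\rfloor$. Identify the first $4L-2$ coordinates of $\mathbb R^M$ with $\mathbb C^{2L-1}$, so that the real inner product becomes $\operatorname{Re}(y^*y')$. This complex structure is unrelated to the complexification in Subsection 3.1. The features constructed below lie in $\mathbb C^{2L-1}$, so the remaining coordinates decouple.

For $\|v\|\le1$, a *block* $(v,+,\ell)$ consists of the $\ell$ consecutive features $v,\bar\omega v,\dots,\bar\omega^{\ell-1}v$. A block $(v,-,\ell)$ has $\omega$ in place of $\bar\omega$. Up to a bounded error, these blocks add a positive multiple of $e^{\pm i\theta}vv^*$ to $A_m$.

Let $T$ be the $L\times L$ matrix
$$T_{jk}=(-1)^{j-k}\cos\theta\int_{-1/2}^{1/2}e^{2i\theta x+2\pi i(k-j)x}\,dx .$$
By Lemma 6, $T=e^{i\theta}T_++e^{-i\theta}T_-$ with $0\preceq T_\pm\preceq I$.

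Let $C_1$ and then $C_2$ be sufficiently large constants, and put $D=\lceil C_1L\rceil$. An *epoch* that starts at time $n_0$ uses the smallest even integer
$$\ell\ge C_2L^6(n_0+L+\varrho)$$
and has three stages. Costs are nonzero only in the first.

1. Play the block $(v,+,\ell)$ for each of the first $L$ coordinate vectors $v$. Let $\Pi$ be the orthogonal projection onto their complex span. Let $b$ be the value of $b_m$ at the end of this stage, and put $s=\Pi b$.

2. Let $\hat s$ be a unit vector in the range of $\Pi$ with $s=\|s\|\hat s$. Let $\mathcal S$ be the complex span of $\hat s$ and the last $L-1$ coordinate vectors. Choose an orthonormal basis $v_1,\dots,v_L$ of $\mathcal S$ such that $\mathbf 1:=\sum_jv_j$ equals $\sqrt L\,\hat s$. In this basis, regard $T$ and $T_\pm$ as operators on $\mathcal S$. Write each of $T_\pm$ as a sum of $L$ terms $vv^*$ with $\|v\|\le1$, and play the corresponding blocks $(v,\pm,\ell)$.

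3. Play the blocks $(v_j,+,D\ell)$ for $j=L,L-1,\dots,1$.

The epoch ends at a deterministic time $n_1\le CL^2\ell$. Let $J$ be the set of times in its third stage. Lemma 7 gives $(\varphi_m^\top e_m)^2\le C\|e_m\|^2_{B_m}/\ell$ for $m\in J$, and hence
$$\sum_{m\in J}(\varphi_m^\top r_m)^2\ge\frac{cL^\nu\|s\|^2-CL\|b-s\|^2-CY_{n_1}}{\ell}. \tag{3.6}$$
Also $N_{n_1}\le CL\log\ell$, so
$$N_{n_1}^3/\ell\le CL^3/\sqrt\ell\le C/\sqrt{C_2}. \tag{3.7}$$

*Part (a).* Run consecutive epochs until time $n$, with independent fair costs $\pm\sigma$ in every first stage. Let the state be the current time together with the past costs. After time $n$, the chain passes at zero cost through $M$ more states, whose features form the standard basis of $\mathbb R^M$. The last of these stays put or returns to the initial state, with equal probabilities and at zero cost. This chain is finite, irreducible and aperiodic. All costs are conditionally centered, so $V\equiv0$ and $\xi_m=k_m$.

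Consider a completed epoch. In its first stage,
$$1=\|\Pi z_m-\gamma\Pi z_{m-1}\|^2\le2\|\Pi z_m\|^2+2\|\Pi z_{m-1}\|^2,$$
while $(I-\Pi)z_m=\gamma(I-\Pi)z_{m-1}$. Orthogonality of martingale increments therefore gives
$$\mathbb E\|s\|^2\ge c\sigma^2L\ell,\qquad \mathbb E\|b-s\|^2\le C\sigma^2(n_0+1).$$
By (3.2) and (3.5), $\mathbb EY_{n_1}\le C\sigma^2N_{n_1}^3$. For large $C_2$, (3.6) and (3.7) show that the epoch contributes at least $c\sigma^2L^{1+\nu}$ to $\mathbb ER_n$.

Each epoch multiplies $n_0+L+\varrho$ by at most $CL^8$. So at least $c\log n/\log M$ epochs are completed when $n\ge(M\varrho)^C$. Since $L\ge M/5$, this proves (a).

*Part (b).* Use a single epoch with $n_0=0$, and close it into a cycle on the times $0,\dots,n$. Let $v$ be the first coordinate vector. Put $k_m=\operatorname{Re}(z_m^*v)$ in the first block and $k_m=0$ elsewhere, and let $K=\sum_{m\le n}k_m^2$.

In the first block, $k_m-\gamma k_{m-1}=\operatorname{Re}\omega^m$ (with $k_{-1}=0$), so $K\ge c\ell$ by (B.4). Also $b=s$ and $\operatorname{Re}(s^*v)=K$. Hence $\|s\|^2\ge K^2\ge c\ell K$.

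By (A.2), $0<\mathcal L_n(0)\le K/(1-\alpha)^2$. Thus (3.2) and (3.5), with $\sigma=0$, give $Y_n\le CN^3K$. For large $C_2$, (3.6) and (3.7) now yield
$$\sum_{m\le n}(\varphi_m^\top r_m)^2\ge cM^\nu\mathcal L_n(0).$$
Finally, $R_n\ge\frac12\sum_{m\le n}(\varphi_m^\top r_m)^2-\mathcal L_n(0)$. ∎

### 3.3. Lemmata

The first lemma identifies $A_n$ with a member of the analytic family, up to a boundary term.

**Lemma 3.**

*(a) $A_n=H_n+z_ng_n^\top$, where $g_n=\frac{1-\alpha\gamma}2z_n-\alpha\varphi_{n+1}$.*

*(b) $\|u_m\|^2\le\min(C,\varrho')$. Each of $z_m$, $z_{m-1}$, $\varphi_m$ and $g_{m-1}$ has the form $\operatorname{Re}(\kappa u_m)$, for a complex constant $\kappa$ that does not depend on $m$ and satisfies $|\kappa|\le C$.*

*(c) $cB_n\preceq H_n(0)\preceq CB_n$.*

The second shows that both algorithms follow $r+x_{n-1}$ on every trajectory.

**Lemma 4.** *Let $\beta=1-a_0(1-\alpha)/4$.*

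*(a) $A_n$ is invertible, and for all $y\in\mathbb R^M$,*
$$\|A_n^{-1}y\|_{B_n}\le C\|y\|_{B_n^{-1}},\qquad \|(I-a(n)B_n^{-1}A_n)y\|_{B_{n+1}}\le\beta\|y\|_{B_n}.$$

*(b) $Y_n\le C\big(E_n+\sum_{m<n}d_m^2\|z_m\|^2_{B_m^{-1}}\big)$.*

The third treats real $w$, for which the family describes weighted least squares.

**Lemma 5.** *For every real $t$:*

*(a) $\sum_{m=0}^n\|u_m\|^2_{H_{m-1}(t)^{-1}}\le2Ne^{-t}$.*

*(b) $Q(t)\le Ce^{2|t|}\big(\|s_{-1}\|^2/\varrho+\sum_{m<n}\eta_m^2\big)$.*

*(c) If $s_{-1}=0$ and $\eta_m=\xi_m$, then $\|Q(t)\|_{L^q}\le Ce^{2|t|}\sigma^2(N+q)$ for all $q\ge1$.*

The last two concern the lower bound.

**Lemma 6.**

*(a) $\|T\|\le1$, $\operatorname{Re}(y^*Ty)\ge\cos^2\theta\,\|y\|^2$, and $T=e^{i\theta}T_++e^{-i\theta}T_-$ with $0\preceq T_\pm\preceq I$.*

*(b) Let $T^{(j)}$ be the leading $j\times j$ block of $T$. The last coordinate of $(T^{(j)})^{-1}(1,\dots,1)^\top$ is real and at least $j^{\nu/2}$.*

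**Lemma 7.** *Let $C_1$ and $C_2$ be large enough. For any costs in the first stage and before it, $B_m\succeq c\ell I$ on $\mathbb C^{2L-1}$ for all $m\in J$, and*
$$\sum_{m\in J}(\varphi_m^\top x_{m-1})^2\ge\frac{cL^\nu\|s\|^2-CL\|b-s\|^2}\ell .$$

## 4. Convergence

The factor $M^\nu$ comes from the alignment of the error with the next feature vector. The size of the error obeys the usual least squares bound at all times.

**Corollary 1.** *Suppose that $V_n=\varphi_n^\top r^*$ for all $n$. With probability at least $1-\delta$, for all $n\ge0$,*
$$\|r_n-r^*\|^2_{B_n}\le C\Big(\varrho\|r^*\|^2+\sigma^2\big(N_n+\log\tfrac1\delta\big)\Big).$$
*In particular, $r_n\to r^*$ almost surely on the event that $\lambda_{\min}(B_n)/\log n\to\infty$.*

*Proof.* Take $r=r^*$, so that $\varepsilon_m=0$. For LSPE(λ),
$$r_{n+1}-r^*=(I-a(n)B_n^{-1}A_n)(r_n-r^*)+a(n)B_n^{-1}S_n,$$
and for LSTD(λ), $r_{n+1}-r^*=A_n^{-1}S_n$. In both cases, Lemmas 4(a) and 3(c) give
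$$\|r_n-r^*\|_{B_n}\le\|r^*\|_{B_0}+C\max_{m<n}\|S_m\|_{H_m(0)^{-1}} .$$
Apply Lemma 5(b) and (c), with $t=0$, to the two parts of $S_m$. Then use Markov's inequality and the union bound from Subsection 3.1. The last assertion follows since $N_n=O(\log n)$ and $\delta$ is arbitrary. ∎

## 5. Conclusions

Without mixing, the regret of LSPE(λ) and LSTD(λ) is governed by a single angle $\theta$. Bootstrapping costs a factor $M^{2\theta/\pi}$ in the worst case, in both the statistical error and the approximation error.

Two questions remain open. The dependence of the constants on $1/(1-\alpha)$ has not been optimized. Also, the upper bound contains $(\log n)^{1+\nu}$, up to iterated logarithms, whereas the lower bound contains only $\log n$. We do not know the correct power of $\log n$ for fixed $M$.

## Appendix A. Some Preliminaries

**(A.1) Coercivity.** Let $G$ be positive definite, and suppose that $\operatorname{Re}(y^*Hy)\ge\kappa\|y\|_G^2$ for all $y$, where $\kappa>0$. Then $H$ is invertible and $\|H^{-1}y\|_G\le\|y\|_{G^{-1}}/\kappa$. Indeed, $x=H^{-1}y$ satisfies $\kappa\|x\|_G^2\le|x^*y|\le\|x\|_G\|y\|_{G^{-1}}$.

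**(A.2) Young's inequality.** For $0\le\beta<1$, convolution with $(\beta^j)_{j\ge0}$ has norm at most $1/(1-\beta)$ on square summable sequences. This holds on the integers and on a finite cycle.

**(A.3) Three lines theorem.** Let $F(w)$ be a random vector that is holomorphic in $w$ on a neighborhood of the strip $0\le\operatorname{Im}w\le\psi$, and locally bounded there by deterministic constants. Let $p\ge2$. Suppose that $\|F(w)\|_{L^p}$ is bounded on the strip, is at most $K_0$ on the lower edge, and is at most $K_1$ on the upper edge. Then
$$\|F(i\theta)\|_{L^p}\le K_0^{1-\theta/\psi}K_1^{\theta/\psi},\qquad 0\le\theta\le\psi .$$
This is Hadamard's theorem applied to $\mathbb E[G^*F(w)]$, for $G$ in the unit ball of the dual of $L^p$.

**(A.4) Hoeffding's and Ville's inequalities.** Let $c_m$ be $\mathcal F_m$-measurable and let $\mu>0$. Then $\exp\sum_{m\le j}(\mu c_m\xi_m-\mu^2\sigma^2c_m^2/2)$ is a supermartingale in $j$ with initial value one. Its supremum exceeds $e^x$ with probability at most $e^{-x}$.

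## Appendix B. Technical Proofs

**Proof of Lemma 3.** (a) Since $e^{i\theta}=(\varsigma+i(\alpha-\gamma))/(1-\alpha\gamma)$, we have
$$2h^2\cos\theta=\tfrac{1+\alpha\gamma}2,\qquad 2h^2\operatorname{Re}(e^{i\theta}\omega)=\alpha,\qquad 2h^2\operatorname{Re}(e^{i\theta}\bar\omega)=\gamma .$$
Using $\varphi_m=z_m-\gamma z_{m-1}$, it follows that
$$\begin{aligned}H_m-H_{m-1}&=\tfrac{1+\alpha\gamma}2\big(z_mz_m^\top+z_{m-1}z_{m-1}^\top\big)-\alpha z_{m-1}z_m^\top-\gamma z_mz_{m-1}^\top\\&=(z_m-\alpha z_{m-1})\varphi_m^\top-\tfrac{1-\alpha\gamma}2\big(z_mz_m^\top-z_{m-1}z_{m-1}^\top\big).\end{aligned}$$
Sum over $m$, use $H_{-1}=\varrho I$, and compare with
$$A_n=\varrho I+\sum_{m=0}^n(z_m-\alpha z_{m-1})\varphi_m^\top-\alpha z_n\varphi_{n+1}^\top . \tag{B.1}$$

(b) We have $\|z_m\|\le1/(1-\alpha)$. Hence $\|u_m\|^2\le2/((1-\alpha)^2\cos\theta)$, which is at most $\varrho'$ by (2.2). Next,
$$\operatorname{Im}u_m=-h(\operatorname{Im}\omega)z_{m-1},\qquad \operatorname{Re}u_m=h\big(z_m-(\operatorname{Re}\omega)z_{m-1}\big).$$
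Since $h\ge1/2$ and $|\operatorname{Im}\omega|\ge c$, these equations express $z_{m-1}$ and $z_m$ in the required form. The vectors $\varphi_m$ and $g_{m-1}$ are bounded linear combinations of these two.

(c) For real $y$,
$$y^\top H_n(0)y=\frac{\varrho\|y\|^2}{\cos\theta}+2\sum_{m\le n}|u_m^*y|^2 .$$
The lower bound follows from (b). The upper bound follows from (A.2), which gives
$$\sum_{m\le n}(z_m^\top y)^2\le\frac1{(1-\gamma)^2}\sum_{m\le n}(\varphi_m^\top y)^2 . \tag{B.2}$$
∎

**Proof of Lemma 4.** (a) By (B.1),
$$B_n-A_n=(\alpha-\gamma)\sum_{m=0}^nz_{m-1}\varphi_m^\top+\alpha z_n\varphi_{n+1}^\top .$$
Cauchy–Schwarz, (B.2) and (2.2) give
$$|x^\top(B_n-A_n)y|\le\Big(\frac{\alpha-\gamma}{1-\gamma}+\frac1{(1-\alpha)\varrho}\Big)\|x\|_{B_n}\|y\|_{B_n}\le\frac{1+\alpha}2\|x\|_{B_n}\|y\|_{B_n}.$$
So $I-B_n^{-1}A_n$ has $B_n$-norm at most $(1+\alpha)/2$. The claims about $A_n^{-1}$ follow from the Neumann series. It also follows that $I-a(n)B_n^{-1}A_n$ has $B_n$-norm at most $1-a_0(1-\alpha)/2$. Finally, $B_{n+1}\preceq(1+1/\varrho)B_n$ and $\sqrt{1+1/\varrho}\le1+a_0(1-\alpha)/8$.

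(b) Lemma 3(a) gives $S_m=A_mx_m-z_mg_m^\top x_m$. For LSPE(λ), therefore,
$$e_{m+1}=(I-a(m)B_m^{-1}A_m)\big(e_m-(x_m-x_{m-1})\big)-a(m)B_m^{-1}z_m\,g_m^\top x_m .$$
For LSTD(λ), $e_{m+1}=-A_m^{-1}z_m\,g_m^\top x_m$. Moreover,
$$x_m-x_{m-1}=H_m^{-1}\big(z_md_m-2\operatorname{Re}(e^{i\theta}u_mu_m^*x_{m-1})\big).$$
By (3.1) and Lemma 3(c), $\|H_m^{-1}y\|_{B_m}\le C\|y\|_{B_m^{-1}}$. By Lemma 3(b), $|g_m^\top x_m|\le C|u_{m+1}^*x_m|$. For both algorithms, part (a) now gives
$$\|e_{m+1}\|_{B_{m+1}}\le\beta\|e_m\|_{B_m}+C\big(|d_m|\,\|z_m\|_{B_m^{-1}}+|u_m^*x_{m-1}|+|u_{m+1}^*x_m|\big).$$
Since $x_{-1}=-r$, we have $e_0=0$. Apply (A.2). ∎

**Proof of Lemma 5.** Let $U_m$ be the $M\times2$ matrix with columns $e^{t/2}u_m$ and $e^{-t/2}\bar u_m$. Then $H_m(t)=H_{m-1}(t)+U_mU_m^*$. Put
$$\Lambda_m=U_m^*H_{m-1}(t)^{-1}U_m,\qquad \Gamma_m=(I+\Lambda_m)^{-1}.$$
Since $H_{-1}(t)=(e^t+e^{-t})\varrho'I$ and $\|u_m\|^2\le\varrho'$, we have
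$$\operatorname{tr}\Lambda_m\le\operatorname{tr}\big(H_{-1}(t)^{-1}U_mU_m^*\big)\le1 .$$
In particular, $\frac12I\preceq\Gamma_m\preceq I$.

(a) Use $x\le2\log(1+x)$ on $[0,1]$, and then the arithmetic–geometric mean inequality:
$$\sum_{m=0}^n\operatorname{tr}\Lambda_m\le2\log\frac{\det H_n(t)}{\det H_{-1}(t)}\le2M\log\Big(1+\frac{n+1}M\Big)\le2N .$$
The first diagonal entry of $\Lambda_m$ is $e^t\|u_m\|^2_{H_{m-1}(t)^{-1}}$, so (a) follows.

(b) By Lemma 3(b), $z_m=U_mv$ with $v=\frac12(\kappa e^{-t/2},\bar\kappa e^{t/2})^\top$, and $\|v\|^2\le Ce^{|t|}$. Set $\eta_n=0$ and
$$W_m=\|s_m\|^2_{H_m(t)^{-1}},\qquad p_m=U_m^*H_{m-1}(t)^{-1}s_{m-1},\qquad c_m=2\operatorname{Re}(v^*\Gamma_mp_m).$$
Woodbury's formula gives
$$W_m-W_{m-1}+p_m^*\Gamma_mp_m=c_m\eta_m+\eta_m^2\,v^*(I-\Gamma_m)v . \tag{B.3}$$
We also have
$$c_m^2\le4\|v\|^2\,p_m^*\Gamma_mp_m,\qquad \|f(t)\|^2\le2e^{-t}\sum_{m\le n}p_m^*\Gamma_mp_m .$$
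The first of these gives $c_m\eta_m\le\frac12p_m^*\Gamma_mp_m+2\|v\|^2\eta_m^2$. Summing (B.3), we get, for $j\le n$,
$$W_j+\tfrac12\sum_{m\le j}p_m^*\Gamma_mp_m\le W_{-1}+3\|v\|^2\sum_{m<n}\eta_m^2 .$$
Since $W_{-1}\le\|s_{-1}\|^2/\varrho$, this proves (b).

(c) We may assume $\sigma>0$. The coefficient $c_m$ is $\mathcal F_m$-measurable. Apply (A.4) with $\mu=1/(4\sigma^2\|v\|^2)$. It provides a random variable $Z\ge0$ with $\mathbb P(Z>x)\le e^{-x}$ such that, for all $j\le n$,
$$\sum_{m\le j}c_m\eta_m\le\tfrac12\sum_{m\le j}p_m^*\Gamma_mp_m+4\sigma^2\|v\|^2Z .$$
Sum (B.3), using $I-\Gamma_m\preceq\Lambda_m$ and $\sum_m\operatorname{tr}\Lambda_m\le2N$:
$$W_j+\tfrac12\sum_{m\le j}p_m^*\Gamma_mp_m\le\sigma^2\|v\|^2(4Z+2N).$$
Since $\|Z\|_{L^q}\le q$, this proves (c). ∎

**Proof of Lemma 6.** (a) The map $y\mapsto\hat y(x)=\sum_k(-1)^ky_ke^{2\pi ikx}$ is an isometry into $L^2[-\frac12,\frac12]$. The matrix $T$ is the compression to its range of multiplication by $e^{2i\theta x}\cos\theta$. This multiplier has modulus at most one and real part at least $\cos^2\theta$, which gives the first two claims.

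Its argument lies in $[-\theta,\theta]$. So it equals $e^{i\theta}c_+(x)+e^{-i\theta}c_-(x)$ with $c_\pm\ge0$, and taking real parts gives $c_++c_-=\cos(2\theta x)\le1$. Let $T_\pm$ be the compressions of multiplication by $c_\pm$.

(b) If $\theta=0$, then $T=I$. Otherwise put $\mu=\theta/\pi=\nu/2$. Evaluating the integral gives
$$T_{lk}=\frac{\sin\theta\cos\theta}{\pi(\mu+k-l)} .$$
Consider the partial fraction expansion
$$\prod_{k=1}^j\frac{x-k}{x-k-\mu}=1-\sum_{k=1}^j\frac{\rho_k}{\mu+k-x}.$$
The left side vanishes at $x=1,\dots,j$. Hence the vector with coordinates $\pi\rho_k/(\sin\theta\cos\theta)$ solves $T^{(j)}y=(1,\dots,1)^\top$. The residue at $x=j+\mu$ is
$$\rho_j=\mu\prod_{l=1}^{j-1}\Big(1+\frac\mu l\Big)\ge\mu\prod_{l=1}^{j-1}\Big(1+\frac1l\Big)^\mu=\mu j^\mu .$$
Since $\pi\mu=\theta\ge\sin\theta\cos\theta$, the claim follows. ∎

**Proof of Lemma 7.** *The effect of a block.* Consider a block with features $\zeta^lv$, $l=0,1,\dots$, where $\zeta\in\{\omega,\bar\omega\}$. At its step $l$, the trace differs from $\zeta^lv/(1-\gamma\bar\zeta)$ by at most $C\alpha^l$. Apart from these summable errors and the last step of the block, the term added to $A_m$ at step $l$ is the real linear map
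$$y\mapsto\frac{\zeta^lv}{1-\gamma\bar\zeta}\operatorname{Re}\big(\bar\zeta^{\,l}(1-\alpha\bar\zeta)v^*y\big)=\frac{1-\alpha\bar\zeta}{2(1-\gamma\bar\zeta)}\,vv^*y+\zeta^{2l}\,\frac{1-\alpha\zeta}{2(1-\gamma\bar\zeta)}\,v\,\overline{v^*y}.$$
The partial sums of $\zeta^{2l}$ are bounded by $C$. Also,
$$(1-\alpha\omega)(1-\gamma\bar\omega)=\frac{\varsigma\,(\varsigma+i(\alpha-\gamma))}{1+\alpha\gamma}$$
has argument $\theta$. Therefore $\frac{1-\alpha\omega}{2(1-\gamma\omega)}=\rho e^{i\theta}$ with $c\le\rho\le C$. So the first $l$ steps of a block with vector $v$ and sign $\pm$ add $l\rho e^{\pm i\theta}vv^*$ to $A_m$, up to an error of norm at most $C$.

Put $\tau=\rho\ell$. The projection $\Pi$ acts as $\mathbf 1\mathbf 1^*/L$ on $\mathcal S$ and as the identity on $\mathcal S^\perp$. Let $m$ be the time of step $l$ of the block for $v_j$ in the third stage, and put $t=l/\ell$. An epoch has $4L$ blocks, the steps before it contribute at most $Cn_0$ in norm, and $\|A_m-H_m\|\le C$. Hence, on $\mathcal S\oplus\mathcal S^\perp$,
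$$\big\|H_{m-1}-\tau(\Psi_t\oplus e^{i\theta}I)\big\|\le C(n_0+L+\varrho)\le\frac{C\ell}{C_2L},$$
where
$$\Psi_t=T+e^{i\theta}\Big(\frac{\mathbf 1\mathbf 1^*}L+t\,v_jv_j^*+D\sum_{k>j}v_kv_k^*\Big).$$
The Hermitian part of $\Psi_t\oplus e^{i\theta}I$ is at least $\cos^2\theta\,I$. For large $C_2$, the symmetric part of $H_{m-1}$ is therefore at least $c\ell I$ on $\mathbb C^{2L-1}$. Lemma 3(c) then gives the claim about $B_m$.

Let $y(t)=\Psi_t^{-1}\mathbf 1$. Since $b_{m-1}=b$ and $s=\|s\|\mathbf 1/\sqrt L$, the resolvent identity gives
$$\Big\|x_{m-1}-\frac{\|s\|}{\tau\sqrt L}\,y(t)\Big\|\le C\epsilon,\qquad \epsilon:=\frac{\|s\|}{C_2L\ell}+\frac{\|b-s\|}\ell .$$

*The $j$th coordinate is large.* Let $0\le t\le1$, and write $y=y(t)$ in the basis $v_1,\dots,v_L$. We have
$$\cos^2\theta\,\|y\|^2+D\cos\theta\sum_{k>j}|y_k|^2\le\operatorname{Re}(y^*\Psi_ty)\le\sqrt L\,\|y\| .$$
It follows that $\|y\|\le C\sqrt L$ and $\sum_{k>j}|y_k|^2\le CL/D\le C/C_1$.

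Put $\chi=1-e^{i\theta}\mathbf 1^*y/L$. Then $(\Psi_t-e^{i\theta}\mathbf 1\mathbf 1^*/L)y=\chi\mathbf 1$, and (A.1) gives $\|y\|\le C|\chi|\sqrt L$. Thus $|1-\chi|\le C|\chi|$, which forces $|\chi|\ge c$.

The first $j$ rows of the same equation read
$$T^{(j)}y_{\le j}+e^{i\theta}t\,y_jv_j=\chi\mathbf 1_{\le j}-(Ty_{>j})_{\le j}.$$
Multiply by $(T^{(j)})^{-1}$, whose norm is at most $\cos^{-2}\theta$, and take the last coordinate. Lemma 6 gives
$$(1+\cos^{-2}\theta)\,|y_j|\ge|\chi|\,j^{\nu/2}-C/\sqrt{C_1}.$$
For large $C_1$, we conclude that $|y_j(t)|\ge cj^{\nu/2}$ for $0\le t\le1$.

*Summation.* Since $|\operatorname{Im}\omega|\ge c$, every complex number $x$ satisfies
$$(\operatorname{Re}x)^2+(\operatorname{Re}\omega x)^2\ge c|x|^2 . \tag{B.4}$$
Split the first $\ell$ steps of the block for $v_j$ into $\ell/2$ pairs $(l,l+1)$. The resolvent identity gives $\|y(t+1/\ell)-y(t)\|\le C\sqrt L/\ell$. So, up to errors of at most $C\epsilon$, the two values of $\varphi_m^\top x_{m-1}$ in a pair are $\operatorname{Re}x$ and $\operatorname{Re}\omega x$, where
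$$x=\frac{\omega^l\,\|s\|\,y_j(l/\ell)}{\tau\sqrt L}.$$
For large $C_2$, (B.4) shows that the sum of their squares is at least
$$\frac{c\,j^\nu\|s\|^2}{L\ell^2}-\frac{C\|b-s\|^2}{\ell^2}.$$
Sum over the $\ell/2$ pairs and over $j=1,\dots,L$, using $\sum_{j\le L}j^\nu\ge L^{1+\nu}/2$. ∎
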